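# The Sample Complexity of Subspace Clustering with Missing Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study *Subspace Clustering with Missing Data (SCMD)*, in which vectors drawn from $K$ generic $r$-dimensional subspaces of $\mathbb R^d$ are observed without labels, each on $\ell>r$ random coordinates. A parameter count shows that $r(d-r)/(\ell-r)$ vectors per subspace are necessary, even with known labels. The best previous guarantee known to us asks for $(r+1)(d-r+1)$. We prove that the parameter count is sufficient up to an additive term, which is $O((d/r)\log(dK))$ for every $\ell\le d/2$. This determines the sample complexity within a factor $1+o(1)$ whenever $r\gg\log(dK)$, and within a universal constant for all $r<\ell\le d/2$. The guarantee extends to an unknown number of subspaces of unknown dimensions, to labels that vary between the entries of one vector, and to any number of generic outliers.

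## I. Introduction

*Subspace Clustering with Missing Data (SCMD)*, also called high-rank matrix completion [1], [2], is the recovery of a partially observed matrix whose columns lie in an unknown union of subspaces. Clustering and completion must be done together, since each task normally relies on the other. We ask how many columns per subspace are needed for the data to determine the subspaces, the labels and the missing entries.

A necessary condition is classical. A subspace of dimension $r$ in $\mathbb R^d$ has $r(d-r)$ parameters. A column with $\ell$ observed entries spends $r$ of them on its own coefficients. Each subspace therefore needs at least

$$N(r,\ell)=\frac{r(d-r)}{\ell-r}\tag{1}$$

columns.

The known sufficient conditions are much larger in general. [1] gives an algorithm that uses $O(r\log^2 d)$ entries per column and a super-polynomial number of columns. [2], the work closest to ours, shows that $(r+1)(d-r+1)$ columns per subspace suffice under a combinatorial condition on the observed positions. For random positions, it verifies this condition when $\ell$ exceeds a constant multiple of $\max\{r,\log d\}$. At $\ell=2r$, that number of columns exceeds (1) by a factor larger than $r$. [3] obtains a similar guarantee for *mixture matrix completion*, where every entry has its own hidden label. [4] derives dimension-based bounds for generic linear measurements. [5] and [6] analyze tractable methods under stronger sampling requirements.

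More is known for a single subspace. Nuclear norm minimization [7] now has order-optimal guarantees [8]. [9] and [10] relate the completion of generic matrices to rigidity theory and algebraic matroids, and [11] gives combinatorial conditions on the observed positions. These results do not address hidden labels.

In this paper, we show that (1) is sufficient up to an additive term. For $\ell\le d/2$, a total of

$$N(r,\ell)+O\Big(\frac dr\log(dK)\Big)$$

columns per subspace determines the model with high probability. This includes $\ell=r+1$, the smallest informative value. When $r$ is proportional to $d$, the excess over (1) is $O(\log(dK))$ columns. To our knowledge, this additive bound is new even for $K=1$.

The proof has two parts. The first shows that hidden labels create no spurious solutions. It builds on three ideas from rigidity theory: two generic solutions have the same stresses [12], redundancy turns local uniqueness into global uniqueness [13], and connectivity prevents a set of measurements from splitting into independent parts [14]. The second part reveals the columns one at a time. As in bipartite rigidity [15], we let the dimension of the coefficients differ from that of the subspace. We show that this gives a closed recursive inequality for the number of remaining degrees of freedom.

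Sec. II sets up the model, and Sec. III states and proves the results. Sec. IV evaluates the bounds numerically, and Sec. V concludes.

**Notation:** We write $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$. For a set $\Omega$ of coordinates, $\mathbb R^\Omega$ is the space of vectors supported in $\Omega$. The orthogonal complement of a subspace $\mathcal U$ is $\mathcal U^\perp$, and $Q\otimes v=\{q\otimes v:q\in Q\}$. A collection of real numbers is *generic* if it is algebraically independent over $\mathbb Q$. $\mathrm{Bin}(t,\theta)$ is a binomial random variable, and logarithms are natural.

## II. Problem Formulation

There are $K$ clusters. Cluster $k$ has a dimension $1\le r_k<d$, a set of columns $I_k\subset[n]$, and a matrix $U_k\in\mathbb R^{d\times r_k}$ with column space $\mathcal U_k$. It generates the matrix $X_k$ with columns

$$x_{ki}=U_kv_{ki},\qquad v_{ki}\in\mathbb R^{r_k},\quad i\in I_k.$$

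The column $x_{ki}$ is observed on a *mask* $\Omega_{ki}\subset[d]$ with $|\Omega_{ki}|>r_k$. Let

$$G_k=\{(j,i):i\in I_k,\ j\in\Omega_{ki}\},$$

and let $G_0$ be a possibly empty set of outlier positions. The sets $G_0,\dots,G_K$ are disjoint, with union $G$. We observe only $G$ and a vector $y\in\mathbb R^G$ that agrees with $X_k$ on $G_k$ for each $k\in[K]$.

SCMD is the case where the $I_k$ partition $[n]$ and $G_0=\emptyset$. Mixture matrix completion is the case where $I_k=[n]$ for all $k$ and $G_0=\emptyset$.

An *explanation* of the data consists of a partition $\hat G_0,\dots,\hat G_{\hat K}$ of $G$ and matrices $\hat X_h\in\mathbb R^{d\times\hat I_h}$ such that $\hat G_h\subset[d]\times\hat I_h$ and $y=\hat X_h$ on $\hat G_h$, for all $h\in[\hat K]$. We estimate the model by an explanation with the fewest parameters:

$$\min\ \ |\hat G_0|+\sum_{h\in[\hat K]}\hat r_h\big(d+|\hat I_h|-\hat r_h\big),\qquad \hat r_h=\operatorname{rank}\hat X_h.\tag{2}$$

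We call this objective the *cost*. Problem (2) does not require knowing $K$ or the $r_k$.

We use two probabilistic assumptions.

**(A1)** Given $G_0,\dots,G_K$, the entries of all $U_k$, all $v_{ki}$ and the outlier values have a joint density. In particular, they are generic almost surely (a.s.).

**(A2)** For each $k$, the masks $\Omega_{ki}$, $i\in I_k$, are independent uniformly random subsets of $[d]$ of size $\ell_k>r_k$.

Consider one cluster with generic parameters and drop the index $k$. Any $r$ rows of $U$ are independent. Hence a vector of $\mathcal U$ is determined by any $r$ of its entries, and every nonzero vector of $\mathcal U^\perp$ has more than $r$ nonzero entries. Define

$$Q_i=\mathcal U^\perp\cap\mathbb R^{\Omega_i},\qquad Q(P)=\sum_{i\in P}Q_i,$$

so that $\dim Q_i=|\Omega_i|-r$. A set $P$ of columns is *rigid* if

$$\sum_{i\in P}Q_i\otimes v_i=\mathcal U^\perp\otimes\mathbb R^r.\tag{3}$$

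Equation (3) implies that $Q(P)=\mathcal U^\perp$ and that the $v_i$, $i\in P$, span $\mathbb R^r$. The set $P$ is *connected* if $Q(P_1)\cap Q(P_2)\neq\{0\}$ for every partition of $P$ into nonempty sets $P_1,P_2$.

Both properties are determined by ranks of matrices whose entries are rational functions over $\mathbb Q$ of the parameters. For generic parameters they therefore depend only on the masks. Our deterministic conditions are as follows.

**(A3)** For every $k$ and every $i\in I_k$, the set $I_k\setminus\{i\}$ is rigid.

**(A4)** For every $k$, the set $I_k$ is nonempty and connected.

We need two known lemmata. The first is the Jacobian criterion in characteristic zero.

**Lemma 1** ([16, Ch. 16]). *Let $F$ be a polynomial map with rational coefficients, let $\theta$ be generic, and put $y=F(\theta)$. The rank of the Jacobian of $F$ at $\theta$ equals the transcendence degree of $\mathbb Q(y)$ over $\mathbb Q$. The orthogonal complement of its range is spanned by the gradients at $y$ of the polynomials over $\mathbb Q$ that vanish at $y$. In particular, this complement depends only on $y$.*

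**Lemma 2** ([17]). *Let $M$ and $M_1$ be linear maps between finite-dimensional real spaces. If $\operatorname{rank}(M+tM_1)\le\operatorname{rank}M$ for all real $t$, then $M_1$ maps the kernel of $M$ into the range of $M$.*

## III. Main Results

### A. Deterministic masks

**Theorem 1.** *Suppose that (A1), (A3) and (A4) hold. Then, a.s., every explanation whose cost is at most that of the true one has the following property. There is an injection $\pi:[K]\to[\hat K]$ such that, for every $k$:*

1. *$G_k\subset\hat G_{\pi(k)}$;*
2. *$\hat X_{\pi(k)}$ equals $X_k$ on all entries of the columns $I_k$;*
3. *the column space of $\hat X_{\pi(k)}$ is $\mathcal U_k$.*

*In particular, this holds for every optimal solution of (2).*

*Proof.* Assume that the true parameters are generic.

*Step 1: the transcendence degree of the data.* Regard $y$ as a polynomial function of the true parameters. Let $\Sigma\subset\mathbb R^G$ be the orthogonal complement of the range of the Jacobian. Different clusters have separate parameters and the outliers are free, so $\Sigma=\bigoplus_{k\in[K]}\Sigma_k$ with $\Sigma_k\subset\mathbb R^{G_k}$.

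Write an element of $\mathbb R^{G_k}$ as a list of columns $q_i\in\mathbb R^{\Omega_{ki}}$. Differentiating in $v_{ki}$ and in $U_k$ gives

$$\Sigma_k=\Big\{(q_i)_{i\in I_k}:\ q_i\in Q_{ki},\ \ \sum_{i\in I_k}q_i\otimes v_{ki}=0\Big\}.$$

We call these lists *stresses*. Since $I_k$ is rigid,

$$\dim\Sigma_k=|G_k|-r_k|I_k|-r_k(d-r_k).$$

By Lemma 1, the transcendence degree of $\mathbb Q(y)$ is $|G|-\dim\Sigma$. This is exactly the true cost.

*Step 2: the other explanation is generic.* Factor $\hat X_h=\hat U_h\hat V_h$, where some $\hat r_h$ rows of $\hat U_h$ form an identity matrix. Then $y$ is a polynomial function of the other entries of the $\hat U_h$, the entries of the $\hat V_h$, and the values on $\hat G_0$. The number of these parameters is the cost of the explanation, which is at most the transcendence degree of $\mathbb Q(y)$. They must therefore be generic.

By Lemma 1, the range of the Jacobian of this second parametrization has the same complement $\Sigma$. This has three consequences:

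- (a) Elements of $\Sigma$ vanish on $\hat G_0$.
- (b) Restriction to $\hat G_h$ maps $\Sigma$ into itself, and hence maps each $\Sigma_k$ into itself.
- (c) The restriction of an element of $\Sigma$ to $\hat G_h$ has all its columns orthogonal to the column space of $\hat X_h$.

Fix a true cluster $k$ for the remaining steps, and drop its index.

*Step 3: no mask is split.* By (A3), for every $i\in I$ and $q\in Q_i$ there is a stress with $q_i=q$.

Take two elements of $\Omega_i$ and a set $B\subset\Omega_i$ of size $r+1$ containing both. There is a $q\in Q_i$ with support exactly $B$, and no nonzero vector of $Q_i$ has a smaller support. Apply (a) and (b) to a stress with $q_i=q$. They show that $B\times\{i\}$ lies in a single $\hat G_h$ with $h\ge1$. Consequently, the sets

$$P_h=\{i\in I:\Omega_i\times\{i\}\subset\hat G_h\},\qquad h\in[\hat K],$$

partition $I$.

*Step 4: no cluster is split.* Consider the map

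$$M:\bigoplus_{i\in P_h}Q_i\to\mathcal U^\perp\otimes\mathbb R^r,\qquad (q_i)\mapsto\sum_{i\in P_h}q_i\otimes v_i.$$

It depends linearly on the $v_i$. By genericity, its rank is maximal over all choices of these vectors.

By Step 3 and (b), each $q\in Q_i$ with $i\in P_h$ is the $i$th component of an element of $\ker M$. Perturb $v_i$ alone in a direction $z$. Lemma 2 shows that $q\otimes z$ lies in the range of $M$. Thus, for every $h$,

$$\sum_{i\in P_h}Q_i\otimes v_i=Q(P_h)\otimes\mathbb R^r.\tag{4}$$

Now let $q\in Q(P_h)\cap Q(I\setminus P_h)$ and $z\ne0$. By (4), there are $q_i\in Q_i$ with

$$\sum_{i\in P_h}q_i\otimes v_i=q\otimes z=-\sum_{i\in I\setminus P_h}q_i\otimes v_i.$$

The list $(q_i)$ is a stress. By (b), so is its restriction to $P_h$, which forces $q=0$. By (A4), only one of the sets $P_h$ is nonempty. Call its index $\pi(k)$. This proves the first claim.

*Step 5: the completion is correct.* By (c) and Step 3, the column space of $\hat X_{\pi(k)}$ is orthogonal to $Q(I)=\mathcal U^\perp$. It is therefore contained in $\mathcal U$. For $i\in I$, the $i$th column of $\hat X_{\pi(k)}$ lies in $\mathcal U$ and agrees with $x_i$ on more than $r$ entries, so it equals $x_i$. These columns span $\mathcal U$, which proves the other two claims. Finally, $\pi$ is injective because the $\mathcal U_k$ are distinct. ∎

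**Remark 1.** Assumption (A4) cannot be dropped. Take $d=3$ and the two lines spanned by $(a_1,1,c_1)$ and $(a_2,1,c_2)$. From each line, observe two columns on $\{1,2\}$ and two on $\{2,3\}$. Then (A3) holds, but the lines spanned by $(a_1,1,c_2)$ and $(a_2,1,c_1)$ also fit the data.

### B. Random masks with a single cluster

Throughout this subsection $U$ is fixed and generic, and the masks are independent uniform $\ell$-subsets of $[d]$. Put

$$D=d-r,\qquad s=\ell-r,\qquad N=\frac{rD}{s},\qquad \gamma=\frac{r(d-\ell)^2}{2sdD^2}.$$

We first bound the part of a fixed subspace of $\mathcal U^\perp$ that is supported in a random mask.

**Lemma 3.** *Let $W\subset\mathbb R^d$ be a subspace of dimension $u$ whose nonzero vectors all have more than $r$ nonzero entries. Let $\Omega$ be a uniform $\ell$-subset of $[d]$, and put $Z=\dim(W\cap\mathbb R^\Omega)$. Then*

$$\mathsf P(Z\ge s)\le\binom{r+u}{\ell}\Big/\binom d\ell,\tag{5}$$

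$$\mathsf EZ\le\frac{su}{D}\,e^{-\gamma(D-u)}.\tag{6}$$

*Proof.* If $u\ge1$, the union of the supports of the vectors in $W$ has at least $r+u$ elements. This is the Singleton bound: some nonzero vector of $W$ vanishes on any prescribed $u-1$ of these coordinates. In particular, $u\le D$.

Let $H_u=|\Omega\cap[r+u]|$. We claim that, for every nondecreasing function $\phi$,

$$\mathsf E\,\phi(Z)\le\mathsf E\,\phi\big((H_u-r)^+\big).\tag{7}$$

We use induction on $d\ge\ell$, with $r$ and $\ell$ fixed. Equality holds if $d=\ell$ or $u=0$. Otherwise, generate $\Omega$ by deleting a uniform coordinate $j$ and sampling from the remaining ones. The subspace $\{q\in W:q_j=0\}$ has dimension $u-1$ with probability at least $(r+u)/d$, and otherwise has dimension $u$.

Let $f(u)$ be the right side of (7) in ambient dimension $d-1$. It is nondecreasing in $u$, so the induction hypothesis gives

$$\mathsf E\,\phi(Z)\le\frac{r+u}{d}f(u-1)+\Big(1-\frac{r+u}{d}\Big)f(u),$$

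where the last term is absent if $r+u=d$. Conditioning on whether $j\in[r+u]$ shows that this expression equals the right side of (7). The claim follows. Taking $\phi(z)=\mathbf 1\{z\ge s\}$ gives (5).

For (6), put $a(u)=\mathsf E(H_u-r)^+$, so that $a(D)=s$. Deleting a uniform element of $[r+u]$ shows that, for $u\ge1$,

$$a(u-1)=a(u)-\frac{\mathsf E\big[H_u\mathbf 1\{H_u>r\}\big]}{r+u}.$$

Since $H_u\le\min\{\ell,r+u\}$, on the event $H_u>r$ we have

$$\frac{H_u}{(r+u)(H_u-r)}\ \ge\ \max\Big\{\frac1u,\frac{\ell}{s(r+u)}\Big\}=\frac1u+\frac{r(u-s)^+}{su(r+u)}\ \ge\ \frac1u+\eta_u,$$

where $\eta_u=r(u-s)^+/(sdD)$. Hence $a(u-1)\le a(u)(1-1/u)e^{-\eta_u}$. Iterating downward from $D$ yields

$$a(u)\le\frac{su}{D}\exp\Big(-\sum_{j=u+1}^D\eta_j\Big).$$

The sequence $\eta_j$ is nondecreasing, and its average over $j\in[D]$ is at least $r(D-s)^2/(2sdD^2)=\gamma$. The sum in the exponent is therefore at least $\gamma(D-u)$. Together with (7), this proves (6). ∎

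**Theorem 2.** *The probability that $t$ columns are not rigid is at most*

$$\min\Big\{\gamma^{-1}e^{-\gamma s(t-N)},\ \ rD\;\mathsf P\big(\mathrm{Bin}(t,s/D)<r\big)\Big\}.\tag{8}$$

*The first term is read as $+\infty$ when $\ell=d$.*

*Proof.* We keep $U$ fixed and let the coefficients have any dimension $b\in\{0,\dots,r\}$. For $v_1,\dots,v_t\in\mathbb R^b$, put

$$S_t=\sum_{i\le t}Q_i\otimes v_i\ \subset\ \mathcal U^\perp\otimes\mathbb R^b.$$

Let $\kappa_t(b)$ be the smallest codimension of $S_t$ over all choices of the $v_i$. It is a function of the first $t$ masks, and it is attained for almost every choice. We have $\kappa_0(b)=bD$ and $\kappa_t(0)=0$. The first $t$ columns are rigid exactly when $\kappa_t(r)=0$.

*Step 1: the effect of one column.* Fix $b\ge1$. Take $v_1,\dots,v_{t+1}$ to be independent standard Gaussian vectors in $\mathbb R^b$, independent of the masks. Define

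$$W=\{q\in\mathcal U^\perp:\ q\otimes v_{t+1}\in S_t\}.$$

Project the second tensor factor orthogonally onto $v_{t+1}^\perp$. Given $v_{t+1}$, the projections of $v_1,\dots,v_t$ are independent standard Gaussian vectors in a space of dimension $b-1$. The image of $S_t$ thus has dimension $(b-1)D-\kappa_t(b-1)$ a.s. The kernel of the projection on $S_t$ is $W\otimes v_{t+1}$. Since $\dim S_t=bD-\kappa_t(b)$ a.s., we obtain

$$\dim W=D-w,\qquad\text{where } w=\kappa_t(b)-\kappa_t(b-1).\tag{9}$$

Moreover, $S_t\cap(Q_{t+1}\otimes v_{t+1})=(W\cap\mathbb R^{\Omega_{t+1}})\otimes v_{t+1}$. Therefore, a.s.,

$$\Delta:=\kappa_t(b)-\kappa_{t+1}(b)=s-\dim(W\cap\mathbb R^{\Omega_{t+1}})\in[0,s].$$

Let $\mathsf E_t$ denote expectation given the first $t$ masks and the Gaussian vectors. These determine $W$ and are independent of $\Omega_{t+1}$. By (6) and (9),

$$\mathsf E_t\Delta\ \ge\ s\Big(1-\frac{D-w}{D}\,e^{-\gamma w}\Big).\tag{10}$$

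*Step 2: the binomial bound.* Inequality (10) implies $\mathsf E_t\Delta\ge\theta w$, with $\theta=s/D$. Hence

$$\mathsf E\kappa_{t+1}(b)\le(1-\theta)\,\mathsf E\kappa_t(b)+\theta\,\mathsf E\kappa_t(b-1).$$

By induction on $t$, we get $\mathsf E\kappa_t(b)\le D\,\mathsf E(b-\mathrm{Bin}(t,\theta))^+$. Markov's inequality at $b=r$ gives the second term of (8).

*Step 3: the exponential bound.* Let $\gamma>0$. By concavity of $x\mapsto1-e^{-\gamma x}$,

$$\frac{D-w}{D}\le\frac{1-e^{-\gamma(D-w)}}{1-e^{-\gamma D}}.$$

Substituting in (10) gives

$$\mathsf E_t\Delta\ge s\,\frac{1-e^{-\gamma w}}{1-e^{-\gamma D}}.$$

Put $\beta=(1-e^{-\gamma s})/(1-e^{-\gamma D})\in(0,1]$. Since $0\le\Delta\le s$, convexity gives

$$\mathsf E_te^{-\gamma\Delta}\le1-\frac{\mathsf E_t\Delta}{s}\,(1-e^{-\gamma s})\le1-\beta+\beta e^{-\gamma w}.$$

Multiply by $e^{\gamma\kappa_t(b)}$ and take expectations. The quantities $g_t(b)=\mathsf Ee^{\gamma\kappa_t(b)}-1$ then satisfy

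$$g_{t+1}(b)\le(1-\beta)\,g_t(b)+\beta\,g_t(b-1),\qquad g_t(0)=0,\qquad g_0(b)\le e^{\gamma bD}.$$

Since $1-\beta+\beta e^{-\gamma D}=e^{-\gamma s}$, induction yields $g_t(b)\le e^{\gamma(bD-ts)}$. Finally,

$$\mathsf P\big(\kappa_t(r)\ge1\big)\le\frac{g_t(r)}{e^\gamma-1}\le\gamma^{-1}e^{-\gamma s(t-N)}.\qquad∎$$

Connectivity requires only a few additional columns.

**Lemma 4.** *Condition on the first $t$ masks, and suppose that $Q([t])=\mathcal U^\perp$. The probability that $[t+m]$ is not connected is at most $De^{-m\ell/(4d)}$.*

*Proof.* By repeated splitting, partition $[t]$ into connected groups whose spans satisfy

$$W_1\oplus\dots\oplus W_c=\mathcal U^\perp.$$

Here $c\le D$. When a new column arrives, with subspace $Q$, let $J$ be the set of indices $a$ such that $Q$ has a nonzero projection on the summand $W_a$. Merge the new column and the groups in $J$ into one group. The spans of the resulting groups again form a direct sum.

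The merged group is connected. Suppose, to the contrary, that it splits into two sides whose spans meet only in $0$. Each old group is connected, so it lies on one side. The side without the new column contains some group $a\in J$. Take $q\in Q$ with a nonzero component in $W_a$, and subtract its components in the groups on the side of the new column. The result is a nonzero vector in both spans, a contradiction.

Suppose that $c\ge2$, and put $p=\ell/d$. Group $a$ is merged with another old group unless $Q\subset W_a$ or $Q\subset\bigoplus_{b\ne a}W_b$. Let $u=\dim W_a$, so that $s\le u\le D-s$. By (5), the probability of these exceptions is at most

$$\frac{\binom{r+u}{\ell}+\binom{d-u}{\ell}}{\binom d\ell}\ \le\ \frac{1+\binom{d-s}{\ell}}{\binom d\ell}\ \le\ 1-p+\frac{p}{\binom{d-1}{\ell-1}}\ \le\ 1-\frac p2.$$

The first inequality holds because the numerator is convex in $u$ and symmetric under $u\mapsto D-u$. The last uses $2\le\ell\le d-1$.

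The expected number of old groups that merge with another is thus at least $cp/2$. The number of groups falls by at least half the number that merge. The new count $\tilde c$ therefore satisfies

$$\mathsf E(\tilde c-1)\le(1-p/4)(c-1).$$

This also holds for $c=1$. Iterating $m$ times and applying Markov's inequality completes the proof. ∎

### C. Random masks with multiple clusters

Define

$$\tau(r,\ell,L)=\min\Big\{\frac dr\Big(\frac{d-r}{d-\ell}\Big)^2L,\ \ \frac{d-r}{\ell-r}\big(\sqrt{rL}+L\big)\Big\}.\tag{11}$$

**Theorem 3.** *Suppose that (A1) and (A2) hold. Let $\delta\in(0,1)$ and $L=\log(4dK/\delta)$. If*

$$|I_k|\ \ge\ \frac{r_k(d-r_k)}{\ell_k-r_k}+27\,\tau(r_k,\ell_k,L)\qquad\text{for all }k\in[K],\tag{12}$$

*then the conclusion of Theorem 1 holds with probability at least $1-\delta$.*

*Proof.* It suffices to show that each cluster violates (A3) or (A4) with probability at most $\delta/K$. Fix a cluster and use the notation of Sec. III-B.

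We first claim that, for $\Lambda>0$ and $t\ge N+2\tau(r,\ell,\Lambda)$,

$$\mathsf P(t\text{ columns are not rigid})\le2d^4e^{-\Lambda}.\tag{13}$$

If the first term attains the minimum in (11), then $\gamma s(t-N)\ge\Lambda$ and $\gamma^{-1}\le2d^4$. Otherwise, $\mu=ts/D$ satisfies $\mu\ge r+2\sqrt{r\Lambda}+2\Lambda$. The Chernoff bound then gives

$$\mathsf P\big(\mathrm{Bin}(t,s/D)<r\big)\le e^{-(\mu-r)^2/(2\mu)}\le e^{-\Lambda}.$$

In both cases, Theorem 2 yields (13).

Write $\tau=\tau(r,\ell,L)$. From (11),

$$1\le(d/\ell)L\le\tau\le2d^2L,\qquad \tau(r,\ell,10L)\le10\tau.$$

Put $t_0=\lceil N+20\tau\rceil$ and $m=\lceil4(d/\ell)L\rceil$. Then

$$t_0+1\le43d^2L,\qquad t_0+1+m\le N+27\tau\le|I|.$$

Apply (13), with $\Lambda=10L$, to each $t_0$-subset of the first $t_0+1$ columns. All these subsets are rigid except with probability at most

$$86\,d^6Le^{-10L}\le86\,d^6e^{-9L}\le\frac{\delta}{2K}.$$

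On this event, deleting any column of $I$ leaves a rigid subset, so (A3) holds. The subspaces $Q_i$ of the first $t_0+1$ columns also span $\mathcal U^\perp$. At least $m$ columns remain, so by Lemma 4, (A4) fails with conditional probability at most $De^{-L}\le\delta/(4K)$. ∎

**Corollary 1.** *Let $r_k=r$ for all $k$ and $G_0=\emptyset$. Under the hypotheses of Theorem 3, the following hold with probability at least $1-\delta$.*

1. *In SCMD, $\{\mathcal U_1,\dots,\mathcal U_K\}$ is the only family of at most $K$ subspaces of dimension at most $r$ whose union contains a completion of every column. Each column fits only its own subspace, and its completion is unique.*
2. *In mixture matrix completion, $\{X_1,\dots,X_K\}$ is the only family of at most $K$ matrices of rank at most $r$ such that every observed entry agrees with one of them.*

*Proof.* In the first case, assign each column to any subspace of the family that it fits, and complete it there. A part with $\hat n$ columns costs at most $r(d-r)+r\hat n$. For $\hat n\ge r$, this holds because the cost is nondecreasing in the rank. For $\hat n<r$, the cost is at most $\hat nd\le r(d-r)+r\hat n$. The total is thus at most $Kr(d-r)+rn$, which is the true cost.

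In the second case, assign each entry to a matrix with which it agrees. The total cost is at most $Kr(d+n-r)$, again the true cost.

Theorem 3 applies in both cases, and $\pi$ is a bijection because $\hat K\le K$. ∎

**Remark 2.**

(i) Enlarging the masks enlarges the subspaces $Q_i$, and so preserves (A3) and (A4). Theorem 3 therefore holds whenever the masks *contain* masks satisfying (A2), provided (A1) still holds.

(ii) Condition (12) does not involve the number or the positions of the outliers. The number of clusters enters only through a union bound.

### D. Lower bounds

Consider SCMD under (A1), with common values $r$ and $\ell$, with $t$ columns per cluster, and with all masks independent and uniform. Let $t^*$ be the least $t$ for which the first conclusion of Corollary 1 holds with probability at least $3/4$. The following two obstructions are standard. We prove them to show that Theorem 3 is tight.

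**Theorem 4.** *Even if the labels are known, infinitely many subspaces fit the columns of some cluster:*

1. *a.s., if $t<N(r,\ell)$;*
2. *with probability at least $1-(dK)^{-1/2}$, if $\ell\le d/2$ and $t\le\frac{d}{4\ell}\log(dK)$.*

*Proof.* For the first claim, normalize the top $r$ rows of $U$ to the identity. The cluster then has $r(d-r)+rt$ parameters and only $t\ell<r(d-r)+rt$ observations. The Jacobian has constant rank near a generic point, so the parameters that fit the data contain a manifold of positive dimension. Near the true point, the subspace and the data determine the coefficients. The subspace must therefore vary along this manifold.

For the second claim, let $Y$ count the pairs $(k,j)$ such that row $j$ is never observed in cluster $k$. Such a row of $U_k$ can be changed arbitrarily, and each choice gives a different subspace. The indicators that sum to $Y$ have nonpositive covariances, so $\mathsf P(Y=0)\le1/\mathsf EY$. Finally,

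$$\mathsf EY=dK(1-\ell/d)^t\ge dKe^{-2t\ell/d}\ge\sqrt{dK}.\qquad∎$$

**Corollary 2.** *Let $N=r(d-r)/(\ell-r)$ and $L=\log(16dK)$.*

1. *If $\ell\le d/2$, then $N\le t^*\le N+108(d/r)L+1$.*
2. *If $r/L\to\infty$, then $t^*/N\to1$, uniformly in $r<\ell\le d$.*
3. *If $\ell\le d/2$, then $t^*=\Theta\big(N+(d/\ell)L\big)$, with universal constants.*

*Proof.* Theorem 4 gives the lower bounds. For the upper bounds, use Corollary 1 with $\delta=1/4$.

If $\ell\le d/2$, then $(d-r)/(d-\ell)\le2$, so $\tau\le4(d/r)L$. This gives the first claim. The second follows from $\tau/N\le\sqrt{L/r}+L/r$ and $N\ge r$.

For the third claim, if $\ell\le2r$, then $\tau\le8(d/\ell)L$. If $\ell>2r$, then

$$\tau\le\frac{d-r}{\ell-r}\cdot\frac{r+3L}{2}\le\frac N2+\frac{3d}{\ell}L.\qquad∎$$

## IV. Numerical Results

The table evaluates the bounds on the number of columns per subspace, for $K=10$ and $\delta=0.01$. Its entries come from the formulas and are not simulations.

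| $d$ | $r$ | $\ell$ | Necessary, by (1) | Sufficient, by (12) | $(r+1)(d-r+1)$, as in [2] |
|---|---|---|---|---|---|
| $10^4$ | $10^3$ | $2r$ | 9,000 | 14,982 | $9.0\times10^6$ |
| $10^5$ | $10^4$ | $2r$ | 90,000 | 96,769 | $9.0\times10^8$ |
| $10^6$ | $10^5$ | $2r$ | 900,000 | 907,556 | $9.0\times10^{10}$ |

In this regime the earlier requirement grows quadratically in $d$, whereas (12) grows linearly and approaches the lower bound. For $d=10^4$, $r=10^3$ and the minimal mask size $\ell=r+1$, the necessary and sufficient numbers are 9,000,000 and 9,004,728. We have not optimized the constant in (12).

## V. Conclusions

We determined the sample complexity of subspace clustering with missing data for generic subspaces and uniformly random masks. It is asymptotic to the parameter count $r(d-r)/(\ell-r)$ whenever $r\gg\log(dK)$. For all $\ell\le d/2$, its order is that count plus $(d/\ell)\log(dK)$. The same sufficient condition covers entrywise labels, unknown dimensions and generic outliers.

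These results concern identifiability from exact data. They give neither a polynomial-time algorithm for (2) nor an error bound under noise. We also leave open whether the additive term in (12) can be reduced to a constant number of columns when $r$ is proportional to $d$.
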